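\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\Ex{\mathbf E}
\def\Var{\mathbf V}
\def\R{\mathbb R}
\def\cC{\mathcal C}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cW{\mathcal W}
\def\hat{\widehat}

\title{On the number of observations needed to estimate a diagonal element of a sparse precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimator of a diagonal element of a Gaussian precision matrix, the inverse of a residual variance, needs more than $d$ observations at a vertex of degree $d$, even when the graph is known. It makes no use of the symmetry of the matrix, which ties this regression to all the others. We determine on which known graphs fewer observations suffice. Consider any class of graphs that is closed under taking subgraphs and has unbounded degrees. If nothing is assumed on the values of the matrix, the worst-case sample size for a fixed small relative error is either of order $\sqrt d$ or equal to $d+O(1)$. The first case occurs exactly when neighbourhoods have bounded treewidth, in a sense that accounts for paths through the rest of the graph. If the matrix is walk-summable with a fixed margin, the sample size is either $d^{1/2+o(1)}$ or, for small relative errors, $d^{1-o(1)}$. The first case then occurs exactly when the neighbours of a vertex cannot be pairwise linked, in arbitrarily large number, by disjoint paths of bounded length. Under bounded eigenvalues, on graphs excluding a fixed minor, we obtain the minimax risk at every vertex up to a squared logarithm. None of the bounds depends on the dimension.
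\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a centered Gaussian vector in $\R^p$ whose precision matrix $\Omega^*$ vanishes outside the diagonal and the edges of a graph $G$. The diagonal element $\omega^*_{jj}$ is the reciprocal of the variance of the $j$th feature given all the others. It measures how well this feature can be predicted, and it is needed for converting regression coefficients into partial correlations. The standard way to estimate it is to regress the feature on its neighbours and to invert the residual variance. At a vertex of degree $d$ this requires $n>d$, which excludes the hubs of many networks.

Balmand and Dalalyan \cite{BD} pointed out that this method discards information. The coefficients of the $j$th regression form a column of $\Omega^*$, up to a scalar. By symmetry they also form a row, whose entries belong to the other regressions. These authors proved that enforcing symmetry reduces the risk by a large factor when all the regression coefficients are known. With estimated coefficients the gain disappeared in their experiments, and they asked whether a better procedure could restore it.

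Knowledge of the graph cannot simply be dropped from this question. When the graph is unknown and $p\ge d^{\nu}$ with $\nu>2$, the rate $n^{-1/2}+d\log p/n$ of residual-based estimators is minimax \cite{RSZZ}. We therefore assume that $G$ is known, while all the coefficients are unknown. Any known supergraph of the true graph may play the role of $G$.

Two benchmarks come from linear regression with $d$ covariates. If their covariance matrix is known, or can be estimated accurately in operator norm, the noise variance can be estimated from about $\sqrt d$ observations \cite{Dicker,VG}. If it is unknown and unstructured, $d^{1-o(1)}$ observations are necessary \cite{VG,KV}. The neighbours of a vertex in a graphical model lie between these two situations. Their joint law is structured, but it may involve other hubs and arbitrarily many further variables, and it need not be estimable in operator norm. For known graphs, unbiased estimators are available in decomposable models \cite{WEH}. The guarantees in \cite{MWWH} for local likelihoods, and in \cite{ZRXB} for the full likelihood, require the sample size to exceed a local or a global number of parameters.

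The purpose of this paper is to find the boundary between the two benchmarks. We work with an arbitrary class of graphs closed under taking subgraphs. This restriction is natural, since the model of a graph contains the models of its subgraphs. In two standard settings we show that only the exponents $1/2$ and $1$ occur, and we identify the obstruction that separates them. Table~\ref{tab} summarizes the results, and Section~\ref{sec:prel} gives the definitions.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Precision matrices & Condition on the class & If it holds & If it fails\\
\midrule
arbitrary & bounded neighbourhood treewidth & $\asymp\sqrt d$ & $d+O(1)$\\
walk-summable & sparse neighbourhoods & $d^{1/2+o(1)}$ & $d^{1-o(1)}$\\
bounded eigenvalues & some graph is excluded & $\sqrt d$ up to $\log d$ & $d^{1-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case sample size at a vertex of degree $d$, for a known graph from a subgraph-closed class with unbounded degrees. The last row concerns minor-closed classes only. The entry $d^{1-o(1)}$ means that every exponent below $1$ fails for some fixed accuracy.}
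\label{tab}
\end{table}

Planar graphs show that the boundary depends on the setting. With bounded eigenvalues, $O(\sqrt d\log d)$ observations suffice on every planar graph. Without an eigenvalue assumption there are planar graphs on which $d$ observations do not suffice, so that the residual variance is optimal up to an additive constant. A small average degree is not the right condition either: there are graphs with fewer than $2p$ edges that need $d^{1-o(1)}$ observations even for walk-summable matrices.

\section{Notation and preliminaries on Gaussian graphical models}\label{sec:prel}

\subsection{Notation}

The rows of the $n\times p$ matrix $X$ are i.i.d.\ $\mathcal N_p(0,\Sigma^*)$, and $\Omega^*=(\Sigma^*)^{-1}$. We write $X_i$ for a column and $X_S$ for a set of columns. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|E|$ the matrix of absolute values of the entries of $E$. Total variation distance is denoted by TV. The vertex of interest is $j$, its set of neighbours is $A$, its degree is $d=|A|\ge1$, and $\omega=\omega^*_{jj}$. The risk of an estimator is $\Ex(\hat\omega/\omega-1)^2$. Estimators may depend on $(G,j)$ and may be randomized.

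Let $R=I-\operatorname{diag}(\Omega^*)^{-1/2}\,\Omega^*\operatorname{diag}(\Omega^*)^{-1/2}$ be the matrix of partial correlations. We consider three models.
\begin{itemize}
\item $\cP(G)$ consists of all positive definite matrices with zeros at the non-edges of $G$.
\item $\cS_M(G)$, for $M>1$, is the subset on which $I-R$ has its eigenvalues in $[1/M,M]$.
\item $\cW_\rho(G)$, for $0<\rho<1$, is the subset on which $\|\,|R|\,\|\le\rho$. These are the walk-summable matrices of \cite{MJW}, with margin $1-\rho$.
\end{itemize}
We have $\cW_\rho\subset\cS_{1/(1-\rho)}\subset\cP$. The conditions do not depend on the units of the features. Every matrix with nonnegative partial correlations is walk-summable for some $\rho<1$.

For a model and a class $\cC$ of graphs, $N(d,\varepsilon)$ is the smallest $n$ with the following property. For every $G\in\cC$ and every vertex of degree at most $d$, some estimator satisfies $\mathbf P(|\hat\omega/\omega-1|>\varepsilon)\le1/4$ uniformly over the model. A class is \emph{monotone} if it is closed under taking subgraphs.

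The \emph{torso} of a graph on a vertex set $Y$ is the graph on $Y$ in which two vertices are adjacent if they are joined by a path with no interior vertex in $Y$. The \emph{neighbourhood treewidth} of $j$ is
\[
t(G,j)=\min_{Y\supseteq A}\ \operatorname{treewidth}\big(\text{torso of $G-j$ on $Y$}\big).
\]
It does not exceed the treewidth of $G-j$.

We say that $m$ neighbours of $j$ are \emph{$r$-linked} if they are pairwise joined in $G-j$ by paths of length at most $r$, whose interiors are disjoint from each other and from these $m$ vertices. A class has \emph{sparse neighbourhoods} if for every $r$ there is an $m$ such that no vertex of a graph in the class has $m$ neighbours that are $r$-linked. This is a rooted, and weaker, form of the nowhere denseness of \cite{NO}. It holds for graphs excluding a fixed minor and for graphs of bounded degree with a bounded number of added hubs. It also holds for the class of graphs in which every edge has an end of degree at most two, which is not nowhere dense.

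\subsection{Preliminaries}

For a vertex set $S$, the precision matrix of the corresponding features is
\begin{equation}\label{schur}
K^S=(\Sigma^*_{SS})^{-1}=\Omega^*_{SS}-\Omega^*_{SS^c}(\Omega^*_{S^cS^c})^{-1}\Omega^*_{S^cS}.
\end{equation}
We pad it with zeros when needed. It is supported on the torso of $G$ on $S$, its eigenvalues lie between the extreme eigenvalues of $\Omega^*$, and $K^S_{jj}\le\omega$. If $S\supseteq A\cup\{j\}$, its $j$th column is that of $\Omega^*$.

Let $s=|S|\le n-4$. The matrix $\hat K^S=(n-s-1)(X_S^\top X_S)^{-1}$ is unbiased for $K=K^S$, and
\begin{equation}\label{wish}
\Var(\hat K^S_{ab})=\frac{(n-s+1)K_{ab}^2+(n-s-1)K_{aa}K_{bb}}{(n-s)(n-s-3)}
\end{equation}
by the moments of the inverse Wishart law \cite{vR}.

We use three results of graph theory.
\begin{itemize}
\item[(G1)] \cite{Mader} For every $h$ there is an integer $\delta$ such that every graph with $v$ vertices and no $K_h$ minor has at most $\delta v$ edges.
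\item[(G2)] \cite{Jiang} For $0<\eta<1/2$, every $m$ and all $v\ge v_0(m,\eta)$, a graph with $v$ vertices and at least $v^{1+\eta}$ edges contains a subdivision of $K_m$ in which each edge is subdivided fewer than $10/\eta$ times.
\item[(G3)] \cite{MSW,HLMR} For every plane graph $H$ there is a number $t_H$ with the following property. If $t(G,j)>t_H$, then $H$ is a minor of $G-j$ in such a way that the branch set of every vertex of the outer face of $H$ meets $A$.
\end{itemize}

\section{Three estimators of $\omega^*_{jj}$}

\subsection{Residual variance estimator}

The estimator $\hat K^{A\cup\{j\}}_{jj}$ is a multiple of the inverse residual variance. By \eqref{wish} its risk is $2/(n-d-4)$. Chebyshev's inequality therefore gives, for every class and every model,
\begin{equation}\label{RV}
N(d,\varepsilon)\le d+5+8/\varepsilon^2 .
\end{equation}

\subsection{Decomposition estimator}

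Our second estimator applies the unbiased estimator of \cite{WEH} to a well chosen marginal model. The choice of the marginal is what makes the risk independent of $p$.

\begin{prop}\label{p:tw}
Let $t=t(G,j)$ and $n\ge6t+14$. There is an unbiased estimator of $\omega$ whose risk is at most $16/n+36d/n^2$ on the whole of $\cP(G)$.
\end{prop}

\begin{proof}
We first find $Y\supseteq A$ with $|Y|\le3d$ on which the torso of $G-j$ has treewidth at most $3t+1$. Take a tree decomposition of width $t$ of a torso attaining $t(G,j)$. After duplicating nodes, we may assume that the tree is rooted, that each node has at most two children, and that each $a\in A$ is attached to its own node, whose bag contains $a$.

Proceed from the leaves upwards. Mark a node if more than $t$ elements of $A$ are attached to it and to the descendants that it reaches through unmarked nodes. At most $d/(t+1)$ nodes get marked. Then mark their lowest common ancestors, which at most doubles this number. Let $Y$ be the union of $A$ and the marked bags, so that $|Y|\le3d$.

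Each component of unmarked nodes carries at most $t$ elements of $A$ and is adjacent to at most two marked nodes. Merge each such component into one node. Every bag now contains at most $3t+2$ vertices of $Y$. A vertex outside $Y$ lies in a single bag, so a path with no interior vertex in $Y$ lies within one bag. Intersecting the bags with $Y$ gives the required decomposition of the torso.

We can thus order $Y$ so that each $i$ is separated in the torso from the other earlier vertices by at most $3t+1$ earlier vertices. Let $P_i$ consist of these vertices and $j$. The regression of feature $i$ on $j$ and all earlier features involves only $P_i$. Let $\beta_i$ be the coefficient of feature $j$ in it and $\sigma_i^2$ the noise variance. Factorizing the density of the features in $Y\cup\{j\}$ gives
\[
\omega=\theta_0+\sum_{i\in Y}\theta_i,\qquad \theta_0=1/\Sigma^*_{jj},\quad\theta_i=\beta_i^2/\sigma_i^2 .
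\]
Let $\hat\beta_i$ and $\mathrm{RSS}_i$ be the least squares coefficient and the residual sum of squares. With $\nu_i=n-|P_i|\ge n/2+5$ and $\kappa_i=[(X_{P_i}^\top X_{P_i})^{-1}]_{jj}$, set
\[
\hat\omega=\frac{n-2}{\|X_j\|^2}+\sum_{i\in Y}T_i,\qquad T_i=(\nu_i-2)\frac{\hat\beta_i^2}{\mathrm{RSS}_i}-\kappa_i .
\]
Given $X_j$ and the columns before $i$, the variables $\hat\beta_i\sim\mathcal N(\beta_i,\sigma_i^2\kappa_i)$ and $\mathrm{RSS}_i\sim\sigma_i^2\chi^2_{\nu_i}$ are independent. Hence $T_i$ has conditional mean $\theta_i$ and conditional variance
\[
4\theta_i\kappa_i+2\kappa_i^2+\frac{2}{\nu_i-4}\big(\theta_i^2+6\theta_i\kappa_i+3\kappa_i^2\big)\le\frac{4\theta_i^2}n+6\theta_i\kappa_i+3\kappa_i^2 .
\]
The centered terms of $\hat\omega$ are therefore martingale differences. The first one has variance at most $4\theta_0^2/n$. Since $\kappa_i$ is distributed as $K^{P_i}_{jj}/\chi^2_{\nu_i+1}$, we have $\Ex\kappa_i\le2\omega/n$ and $\Ex\kappa_i^2\le4\omega^2/n^2$. Summing the variances yields $\omega^2(4/n+12/n+12|Y|/n^2)$.
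\end{proof}

\subsection{Transposed regression estimator}

The third estimator uses symmetry directly. Most entries $\omega^*_{aj}$ of the $j$th column are read from a small regression centered at the neighbour $a$.

For each $a\in A$, choose a set $S_a$ containing $a$ and $j$. Put
\[
D=\sum_{a\in A}|S_a|,\qquad H=\{j\}\cup\{a\in A:|S_a|>\sqrt D\},\qquad F=A\setminus H .
\]
Then $|H|\le1+\sqrt D$. The rows of $\Sigma^*\Omega^*=I$ indexed by $H$ give $\Sigma^*_{HH}\Omega^*_{Hj}+\Sigma^*_{HF}\Omega^*_{Fj}=e_j$. Consequently,
\begin{equation}\label{id}
\omega=K^H_{jj}-\sum_{a\in F}b_a\,\omega^*_{aj},
\end{equation}
where $b_a$ is the coefficient of feature $j$ in the regression of feature $a$ on $H$.

Split the sample into two halves of size $n'=\lfloor n/2\rfloor$. From the first, compute $\hat K^H$ and the least squares estimates $\hat b_a$. From the second, compute $\hat g_a=\hat K^{S_a}_{aj}$. The estimator is
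\begin{equation}\label{TR}
\hat\omega=\hat K^H_{jj}-\sum_{a\in F}\hat b_a\hat g_a .
\end{equation}
If $n<4\sqrt D+17$ we set $\hat\omega=0$. Estimating two factors from separate samples is the double cross-fitting of \cite{NR}.

The estimator is scale equivariant, so in its analysis we assume that $\Omega^*$ has unit diagonal. Let $g=(K^{S_a}_{aj})_{a\in F}$, let $\Delta=\|g-\Omega^*_{Fj}\|$, and let $U$ be the matrix with columns $u_a=K^{S_a}e_a$, $a\in F$.

\begin{lem}\label{l:TR}
On $\cS_M(G)$, the risk of \eqref{TR} is at most $C_M\{(1+\|U\|^2)/n+D/n^2+\Delta^2\}$.
\end{lem}

\begin{proof}
We may assume $n\ge4\sqrt D+17$, so that $n'\ge2|S|+6$ for each set $S$ that is used. By \eqref{id},
\[
\hat\omega-\omega=(\hat K^H_{jj}-K^H_{jj})-(\hat b-b)^\top\hat g-b^\top(\hat g-g)-b^\top(g-\Omega^*_{Fj}).
\]
The first term has second moment at most $C/n$. Since $\|b\|\le M^2$, the last one is at most $M^2\Delta$ in absolute value.

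Given $X_H$, the vector $\hat b-b$ is centered Gaussian with covariance at most $M[(X_H^\top X_H)^{-1}]_{jj}I$, and this scalar has mean at most $C/n$. By independence of the halves and \eqref{wish}, the second term has second moment at most
\[
(C/n)\,\Ex\|\hat g\|^2\le(C'/n)(1+\Delta^2+d/n).
\]

For the third term, let $\hat\Sigma$ be the sample covariance of the second half. Put $v_a=K^{S_a}e_j$ and $L_a=-u_a^\top(\hat\Sigma-\Sigma^*)v_a$. With $K=K^{S_a}$, we have $\Var(L_a)=(K_{aa}K_{jj}+K_{aj}^2)/n'$. In the unrestricted Gaussian model on $S_a$, the variable $n'L_a$ is the score for moving $K$ in the direction $u_av_a^\top+v_au_a^\top$. As $\hat g_a$ is unbiased in that model, differentiating its mean gives $\operatorname{Cov}(\hat g_a,L_a)=\Var(L_a)$. Hence, by \eqref{wish},
\[
\Ex(\hat g_a-g_a-L_a)^2=\Var(\hat g_a)-\Var(L_a)\le C|S_a|/n^2 .
\]
By Minkowski's and Cauchy--Schwarz inequalities, $\sum_ab_a(\hat g_a-g_a-L_a)$ has second moment at most $C\|b\|^2D/n^2$. Finally, $\sum_ab_aL_a$ has variance at most
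\[
\frac{2M^2}{n'}\Big\|\sum_ab_au_av_a^\top\Big\|_F^2\le\frac{2M^2}{n'}\|U\|^2\|b\|^2\max_a\|v_a\|^2\le\frac{C\|U\|^2}n .\qedhere
\]
\end{proof}

If $S_a$ consists of $a$ and all its neighbours, then $\Delta=0$ and $\|U\|\le M$. This is useless when the neighbours of $j$ are hubs themselves, so we need much smaller sets. Call $S_a$ an \emph{$r$-shield} if it contains $a$, $j$, and an interior vertex of every path from $a$ to $j$ whose length is between $2$ and $r$. Such local separators were used for graph selection in \cite{ATHW}.

\begin{prop}\label{p:ws}
If every $S_a$ is an $r$-shield, the risk of \eqref{TR} on $\cW_\rho(G)$ is at most $C_\rho(1/n+D/n^2+\rho^{2r})$.
\end{prop}

\begin{proof}
Expand the inverse in \eqref{schur} as a Neumann series. An entry of $I-K^S$ is then the sum, over walks of positive length with interior outside $S$, of the products of the entries of $R$ along the walk. So $|u_a|\le(I-|R|)^{-1}e_a$ entrywise, and $\|U\|\le1/(1-\rho)$.

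Only walks from $a$ to $j$ of length at least two contribute to $g_a-\omega^*_{aj}$. Such a walk contains a path of length at least two with interior outside $S_a$, so its length exceeds $r$. Thus $|g_a-\omega^*_{aj}|\le\sum_{l>r}(|R|^l)_{aj}$ and $\Delta\le\rho^{r+1}/(1-\rho)$. Lemma~\ref{l:TR} concludes.
\end{proof}

Shields are easy to compute. The vertices of a maximal family of internally disjoint $a$--$j$ paths of length at most $r$ form one, and its size is within a factor $r$ of the minimum. The next result shows that they are small on average. It assumes nothing about the density of the graph elsewhere.

\begin{prop}\label{p:shield}
Let $\cC$ have sparse neighbourhoods. For all $r\ge2$ and $0<\eta<1$, every vertex of degree $d$ in a graph of $\cC$ admits $r$-shields with $D\le Cd^{1+\eta}$, where $C$ depends only on $\cC$, $r$ and $\eta$.
\end{prop}

\begin{proof}
Call a graph $J$ on vertices of $G-j$ \emph{$\ell$-routed} if its edges are realized by paths of $G-j$ of length at most $\ell$, whose interiors are disjoint from each other and from $V(J)$. Put $\eta'=\eta/(3r)$.

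\emph{Step 1.} There is an integer $\delta\le C d^{\eta'}$, $\delta\ge1$, such that every $2r$-routed graph $J$ with $V(J)\subseteq A$ has at most $\delta|V(J)|$ edges. Indeed, choose $m$ so that no $m$ neighbours are $\lceil2r(10/\eta'+1)\rceil$-linked. Then $J$ contains no subdivision as in (G2), and $\delta=\lceil v_0(m,\eta')+d^{\eta'}\rceil$ works.

\emph{Step 2.} Let $J$ be $r$-routed, with vertex set $Y\supseteq A$, and let every edge have an end in $A$. We claim that $J$ has at most $\Gamma|Y|$ edges, where $\Gamma=25\delta^2\log(ed)$.

Fix $A'\subseteq A$, and consider in turn the vertices of $B=Y\setminus A$ having at least $2\delta+2$ neighbours in $A'$. For each of them, add to an initially empty graph on $A'$ a new edge between two of these neighbours. The graph so built is $2r$-routed. By Step~1 it has no clique on $2\delta+2$ vertices, so a new edge is always available. By Step~1 again, there are at most $\delta|A'|$ such vertices of $B$.

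Now let $k\ge4\delta+4$, and form $A'$ by keeping each element of $A$ independently with probability $(4\delta+4)/k$. By Chebyshev's inequality, a vertex of $B$ of degree at least $k$ keeps at least $2\delta+2$ neighbours with probability at least $1/2$. So at most $8\delta(\delta+1)d/k$ vertices of $B$ have degree at least $k$. Summing over $k\le d$ and adding the edges inside $A$, the number of edges of $J$ is at most
\[
\delta d+(4\delta+4)|B|+8\delta(\delta+1)d\log(ed)\le\Gamma|Y| .
\]

\emph{Step 3.} Put $Y_0=A$. For $0\le i<r$, construct an $r$-routed graph $J_i$ on $Y_i$, each edge having an end in $A$, by adding edges and their paths as long as possible. Let $Y_{i+1}$ consist of $Y_i$ and the vertices of these paths. By Step~2, $|Y_{i+1}|\le(1+r\Gamma)|Y_i|$. Let $S_a$ consist of $a$, $j$ and the neighbours of $a$ in $J_0,\dots,J_{r-1}$. Then
\[
D\le2d+2\Gamma\sum_{i<r}|Y_i|\le C_r\Gamma^rd\le Cd^{1+\eta}.
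\]

It remains to check that $S_a$ is a shield. Take a path $a=x_0,x_1,\dots,x_l,j$ with $1\le l<r$. Since $x_l\in A$, we can define $l_i$ as the least positive index with $x_{l_i}\in Y_i$. Suppose that $ax_{l_i}$ is not an edge of $J_i$. By maximality, the interior of the path $x_0,\dots,x_{l_i}$ then meets a path of $J_i$, so $l_{i+1}<l_i$. This cannot happen for all $i<r$. Hence some $x_{l_i}$ lies in $S_a$.
\end{proof}

For graphs excluding a minor, the dependence on $r$ is polynomial. We can then let $r$ grow with $n$ and replace walk-summability by bounded eigenvalues.

\begin{prop}\label{p:minor}
If $G-j$ has no $K_h$ minor and $n\ge2$, there is an estimator whose risk on $\cS_M(G)$ is at most $C_{h,M}(1/n+d\log^2n/n^2)$.
\end{prop}

\begin{proof}
We may assume $d\le n^2$. We adapt the closure argument of \cite{Drange}. Take $\delta$ from (G1), put $\xi=2\delta+1$, fix $r\ge2$, and work in $G-j$. Start from the blocks $\{a\}$, $a\in A$, and let $Y$ always denote the union of the blocks. Suppose that some vertex outside $Y$ reaches $\xi$ different blocks by paths of length at most $r$ that meet $Y$ only at their last vertex. Then add, as a new block, the union of these paths without their last vertices. It is connected and has at most $\xi r$ vertices. After $d$ steps we would have a minor with $2d$ vertices and at least $\xi d$ edges, contradicting (G1). So the process stops with fewer than $2d$ blocks.

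Call two blocks close if they are joined by a path of length at most $r$ with interior outside $Y$, and choose one such path for each close pair. A vertex outside $Y$ lies on fewer than $\xi^2$ chosen paths. A fraction at least $1/(r\xi^2)$ of them can therefore be selected with disjoint interiors. By (G1), there are at most $2\delta r\xi^2d$ close pairs. Let $S_a$ consist of $a$, $j$ and the blocks close to $\{a\}$. Then $D\le C_hr^2d$.

Let $Y'=Y\cup\{j\}$, let $O$ be its complement, and put $K=K^{Y'}$ and $\theta=1-M^{-2}$. In \eqref{schur}, write
\[
(\Omega^*_{OO})^{-1}=M^{-1}\sum_{l\ge0}(I-\Omega^*_{OO}/M)^l .
\]
The terms with $l\le r-2$ do not contribute to $K_{ya}$ for $y\in T=Y'\setminus S_a$. Hence $\|K_{Ta}\|\le M^3\theta^{r-1}$. Applying \eqref{schur} to $K$ and $S_a$ gives $\|u_a-Ke_a\|\le(1+M^2)M^3\theta^{r-1}$. For $r=\lceil C_M\log n\rceil$ this is at most $n^{-2}$. Since $K_{aj}=\omega^*_{aj}$, we obtain $\Delta\le1/n$ and $\|U\|\le M+1$. Lemma~\ref{l:TR} concludes.
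\end{proof}

\section{Evaluation of optimality}

All the lower bounds compare two priors. Suppose that one gives $\omega\le\lambda_0$, the other gives $\omega\ge\lambda_1$, and $(1+\varepsilon)\lambda_0<(1-\varepsilon)\lambda_1$. An estimator with relative error at most $\varepsilon$ with probability $3/4$ then forces the two laws of the data to be at TV distance at least $1/2$.

\subsection{A bound valid for every graph}

The following is the classical argument for detecting a dense signal, see \cite{ITV,VG}.

\begin{prop}\label{p:star}
Consider a vertex of degree $d$ in any graph $G$. Accuracy $\varepsilon$ with probability $3/4$ requires $n\ge\sqrt d/2$, on $\cP(G)$ if $\varepsilon\le1/4$, and on $\cW_\rho(G)$ if $\varepsilon\le\rho^2/4$. The minimax risk on $\cW_\rho(G)$ is at least $c_\rho\min(1,1/n+d/n^2)$.
\end{prop}

\begin{proof}
Let $0<\lambda\le1$. Starting from independent standard features, add to each feature $a\in A$ the feature $j$ multiplied by $\pm\sqrt{\lambda/d}$, with independent uniform signs. Then $\omega=1+\lambda$ and $\|\,|R|\,\|\le\sqrt\lambda$. Given $X_j$, the $\chi^2$ divergence of the mixture from the standard law is
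\[
\cosh^d(\lambda\|X_j\|^2/d)-1\le\exp\big(\lambda^2\|X_j\|^4/(2d)\big)-1 .
\]
The conditional TV distance is thus at most $\lambda\|X_j\|^2/\sqrt d$, and the unconditional one is at most $\lambda n/\sqrt d$. The choices $\lambda=1$ and $\lambda=\rho^2$ give the first claim. The choice $\lambda=\min(\rho^2,\sqrt d/(2n))$ gives the risk bound $c_\rho\min(1,d/n^2)$. The term $1/n$ is the usual bound for a Gaussian scale parameter.
\end{proof}

Propositions~\ref{p:tw} and~\ref{p:star} show that the minimax risk on $\cP(G)$ is of order $\min(1,1/n+d/n^2)$ whenever $n\ge6t(G,j)+14$. Propositions~\ref{p:minor} and~\ref{p:star} show that the same holds on $\cS_M(G)$, up to a factor $\log^2n$, at every vertex of every graph excluding a fixed minor.

\subsection{Arbitrary precision matrices}

\begin{thm}\label{t:1}
Let $\cC$ be a monotone class with unbounded degrees. Consider the model $\cP$, and let $0<\varepsilon\le1/4$.
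\begin{itemize}
\item[(a)] If $t(G,j)\le t$ for all $G\in\cC$ and all $j$, then
\[
\sqrt d/2\le N(d,\varepsilon)\le6t+C(\varepsilon^{-2}+\sqrt d/\varepsilon),
\]
where $C$ is an absolute constant.
\item[(b)] If $t(G,j)$ is unbounded on $\cC$, then for every $d$,
\[
d+1\le N(d,\varepsilon)\le d+5+8/\varepsilon^2 .
\]
\end{itemize}
\end{thm}

Part (a) covers forests, decomposable graphs with bounded cliques, and any such graph with a bounded number of added hubs. Part (b) covers planar graphs. Its proof shows that a planar graph can imitate a complete one, by using nearly exact linear relations between features. Limits of this kind underlie the invariant of Colin de Verdi\`ere \cite{CdV}. Crossing two wires by means of three additions is a classical device for planar circuits \cite{McColl}.

Say that $(G,j)$ \emph{simulates} $(G',j)$ if the following holds for every $n$, every $\zeta>0$ and every compact set of matrices $\Lambda\in\cP(G')$. There is a continuous map $\Lambda\mapsto\Omega\in\cP(G)$ preserving the entry $(j,j)$. There is also a Markov kernel, not depending on $\Lambda$, that turns a sample with precision $\Lambda$ into a variable within TV distance $\zeta$ of a sample with precision $\Omega$. This relation is transitive.

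\begin{lem}\label{l:sim}
Let $\ell_1,\dots,\ell_s$ be independent linear forms on $\R^{V(G)}$, each supported on a clique of $G-j$. Let $\iota$ be an isomorphism from $\R^{V(G')}$ onto their common kernel, with $\iota e_j=e_j$. Suppose that every symmetric $\Lambda$ supported on $G'$ equals $\iota^\top\tilde\Lambda\iota$ for some symmetric $\tilde\Lambda$ supported on $G$. Then $(G,j)$ simulates $(G',j)$.
\end{lem}

\begin{proof}
Choose $\tilde\Lambda$ linearly in $\Lambda$, and define $\Omega$ by $x^\top\Omega x=x^\top\tilde\Lambda x+\tau^{-2}\sum_i\ell_i(x)^2$. This matrix is supported on $G$, and $\Omega_{jj}=\Lambda_{jj}$. Let $\kappa$ be a right inverse of $(\ell_1,\dots,\ell_s)$. In the coordinates given by $x=\iota x'+\tau\kappa z$, the quadratic form converges to $x'^\top\Lambda x'+\|z\|^2$ as $\tau\to0$, uniformly on compact sets of $\Lambda$. The kernel adjoins independent standard Gaussian vectors $z$ and applies this change of coordinates.
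\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
The class contains all stars, so (a) follows from Propositions~\ref{p:tw} and~\ref{p:star}. The upper bound in (b) is \eqref{RV}. We prove the lower bound in three steps, with $n\le d$.

\emph{Step 1: the complete graph on $d+1$ vertices.} Take $\Omega^*=I+svv^\top$ with $v$ uniform on the unit sphere. The law of $X$ is invariant under rotations on the right, so its conditional law given $XX^\top$ does not depend on $s$. Moreover, $XX^\top$ is distributed as $W+zz^\top/(1+s)$. Here $W$ is an $n\times n$ Wishart matrix with $d$ degrees of freedom, and $z$ is an independent standard Gaussian vector. Since $n\le d$, the matrix $W$ has a density. Translations are continuous in $L^1$, so the law of $X$ converges in TV as $s\to\infty$.

Compare the priors with parameters $s$ and $s^2$. Under the first, $\omega\le1+s$. Under the second, $\omega\ge s^{3/2}$ with probability tending to one. The TV distance between the two laws of $X$ tends to zero, so no estimator attains accuracy $\varepsilon$. Both priors have compact support. The same conclusion therefore holds for every pair $(G,j)$ that simulates this complete graph.

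\emph{Step 2: a planar graph.} Put $d$ terminals on a circle and draw all the chords, with no three through an interior point. Direct each chord $ab$ from $a$ to $b$, where $a<b$. Replace each crossing by a wheel with centre $z$ and rim $x^-,y^-,x^+,y^+$, in this cyclic order. One chord enters at $x^-$ and leaves at $x^+$; the other enters at $y^-$ and leaves at $y^+$. Let $H_d$ be the resulting plane graph, and let $G_1$ be $H_d$ with a vertex $j$ joined to the terminals. The graph $G_1$ is planar too.

Impose equality of the two ends of each chord segment that enters a wheel. In each wheel, impose
\[
z=x^-+y^-,\qquad x^+=z-y^-,\qquad y^+=z-x^- .
\]
Every relation is supported on an edge or a triangle. The relations force $x^+=x^-$ and $y^+=y^-$, so the value at $a$ is carried along the whole chord $ab$. Each assignment of values to $j$ and the terminals thus extends to exactly one solution. There are five relations and five new vertices per wheel, so the relations are independent. The last segment of the chord $ab$ is an edge joining a copy of $a$ to $b$, and it can carry the entry $\Lambda_{ab}$. By Lemma~\ref{l:sim}, $(G_1,j)$ simulates the complete graph.

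\emph{Step 3: finding this graph in the class.} By (G3), some $G\in\cC$ has a vertex $j$ such that $H_d$ is a minor of $G-j$, with the branch set of each terminal meeting $A$. Keep only a spanning tree of each branch set, one edge for each edge of $H_d$, and one edge from $j$ to the branch set of each terminal. This gives $G_0\in\cC$, in which $j$ has degree $d$. Lemma~\ref{l:sim}, with equality imposed along the edges of the spanning trees, shows that $(G_0,j)$ simulates $(G_1,j)$. Step~1 concludes.
\end{proof}

\subsection{Walk-summable precision matrices}

\begin{thm}\label{t:2}
Let $\cC$ be a monotone class with unbounded degrees. Consider the model $\cW_\rho$, for any fixed $0<\rho<1$.
\begin{itemize}
\item[(a)] If $\cC$ has sparse neighbourhoods, then for all $0<\varepsilon\le\rho^2/4$ and $0<\eta<1$,
\[
\sqrt d/2\le N(d,\varepsilon)\le Cd^{1/2+\eta},
\]
where $C$ depends only on $\cC$, $\rho$, $\varepsilon$ and $\eta$.
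\item[(b)] Otherwise, for every $0<\eta<1$ there is an $\varepsilon>0$ such that $N(d,\varepsilon)>d^{1-\eta}$ for all large $d$.
\end{itemize}
\end{thm}

The nearly singular matrices of Theorem~\ref{t:1} are no longer available. We need instead a hard problem on the complete graph that stays arbitrarily close to the identity. Lower bounds with the exponent $1-\eta$ for regression with unknown covariance are due to \cite{VG,KV}. The next lemma is a version of them with control of the absolute values of the entries. We include a proof, since this control is essential here.

\begin{lem}\label{l:dense}
Let $0<\eta<1$ and $0<\tau\le1/36$. There are numbers $0<\lambda_0<\lambda_1$, depending only on $\eta$ and $\tau$, with the following property. For large $d$ there are priors $\Pi_0,\Pi_1$ on precision matrices $\Lambda=I-E$, indexed by $\{0,\dots,d\}$, such that $\|\,|E|\,\|\le12\tau$ and $\Lambda_{00}=\lambda_h$ under $\Pi_h$. For $n=\lfloor d^{1-\eta}\rfloor$, the TV distance between the two laws of the sample tends to zero as $d\to\infty$.
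\end{lem}

\begin{proof}
\emph{The priors.} Let $m=\lceil1/\eta\rceil+1$ and $q=\lfloor d/m\rfloor$. We use $1+mq$ coordinates and take the others independent standard Gaussian. Let $C_1$ be the identity plus $\tau$ times the adjacency matrix of the path $0,1,\dots,m$. Let $C_0$ be the same matrix with the last edge removed. Put $M_h=I-C_h^{-1}$ and $\lambda_h=(C_h^{-1})_{00}$. The Neumann series gives $\|\,|M_h|\,\|\le3\tau$. Also, $\lambda_0$ and $\lambda_1$ are consecutive terms of the strictly increasing sequence $c_0=1$, $c_{k+1}=1/(1-\tau^2c_k)$.

For $w=(w_1,\dots,w_m)\in(\R^q)^m$, let $W$ be block diagonal with blocks $1,w_1,\dots,w_m$, and put $\Lambda_h(w)=I-WM_hW^\top$. If $\max_k\|w_k\|\le2$, this matrix has the required properties. Let $\gamma$ be the law under which the $w_k$ are independent $\mathcal N_q(0,I/q)$. Under $\Pi_h$, draw $w$ with density proportional to
\[
\mathbf 1(\max\nolimits_k\|w_k\|\le2)\,\det\Lambda_h(w)^{-n/2}
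\]
with respect to $\gamma$.

Write the data as $(y,Z_1,\dots,Z_m)$, with $y\in\R^n$ and $Z_k\in\R^{n\times q}$. Put $f_0=y$ and $f_k=Z_kw_k$, and stack these vectors in $f$. The density of the data with respect to the standard Gaussian law is
\begin{equation}\label{L}
L_h\propto\int_{\max_k\|w_k\|\le2}\exp\big(\tfrac12f^\top(M_h\otimes I_n)f\big)\,\gamma(dw).
\end{equation}

\emph{A typical event.} Let $G_k=Z_kZ_k^\top/q$ and $x_k=Z_kw_k/\|w_k\|$. Then $G_k=G_k^0+x_kx_k^\top/q$. Since $\Lambda_h(w)$ is the identity on the orthogonal complement of the range of $W$, the matrices $qG_k^0$ are independent Wishart with $q-1$ degrees of freedom. Their law is the same under both priors. The covariance $\Lambda_h(w)^{-1}$ is at most $\frac32I$. Hence, with probability tending to one under both priors,
\[
\|y\|^2\le2n,\quad\|x_k\|^2\le2n,\quad\|G_k-I\|\le\alpha,\quad\|G_k^0-I\|\le\alpha\qquad(1\le k\le m),
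\]
where $\alpha=C\sqrt{n/q}\to0$. We work on this event.

\emph{The likelihood ratio.} Without the constraint, the measure integrated in \eqref{L} is proportional to a Gaussian law in $w$. Its precision is at least $q(1-6\tau)I\ge(q/2)I$, and its mean has norm $O(\sqrt{n/q})$. This law satisfies the constraint with probability $1-o(1)$. So removing the constraint changes $\log L_h$ by $o(1)$.

Under $\gamma$, and given the data, the $f_k$ are independent $\mathcal N_n(0,G_k)$. Let $V$ be block diagonal with blocks $I-G_k^{-1}$, so that $\|V\|\le2\alpha$. The density of $f_+=(f_1,\dots,f_m)$ with respect to the standard Gaussian law is $\exp(f_+^\top Vf_+/2)$, times a factor not depending on $h$ or $f_+$.

The standard Gaussian density of $f$, multiplied by the integrand in \eqref{L}, is proportional to the density of $\mathcal N(0,C_h\otimes I_n)$. Under the latter law, $f_0$ is standard. Given $f_0=y$, the vector $f_+$ has mean $\mu=\tau e_1\otimes y$ and covariance
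\[
B_h=\big((C_h)_{++}-\tau^2e_1e_1^\top\big)\otimes I_n ,
\]
where $++$ denotes the block indexed by $1,\dots,m$. Evaluating the Gaussian integral, $\log L_h$ equals
\[
-\tfrac12\log\det(I-B_hV)+\tfrac12\sum_{l\ge0}\mu^\top V(B_hV)^l\mu+o(1),
\]
up to a deterministic constant and a term not depending on $h$.

The matrices $B_0$ and $B_1$ are block tridiagonal, and they differ only between blocks $m-1$ and $m$. The vector $\mu$ is supported on block $1$. So the terms with $l<2m-2$ are the same for both values of $h$. The other terms sum to $O(n\alpha^{2m-1})$, which is $o(1)$ by the choice of $m$.

Replacing each $G_k$ by $G_k^0$ changes $V$ by $O(n/q)$ in trace norm. It therefore changes the log-determinants by $o(1)$. Thus, under both priors,
\[
\log(L_1/L_0)=\Psi(G^0_1,\dots,G^0_m)+o_{\mathbf P}(1),
\]
for one deterministic function $\Psi$. The argument of $\Psi$ has the same law in the two cases.

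Let $p_0,p_1$ be the two densities, $\Ex_0,\Ex_1$ the corresponding expectations, and $T=\tanh(\frac12\log(L_1/L_0))$. Since $\tanh$ is bounded and Lipschitz,
\[
\tfrac12\Big(\int|p_1-p_0|\Big)^2\le\int\frac{(p_1-p_0)^2}{p_1+p_0}=\Ex_1T-\Ex_0T\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
For (a), choose $r$ so that $C_\rho\rho^{2r}\le\varepsilon^2/8$ in Proposition~\ref{p:ws}. Proposition~\ref{p:shield} provides $r$-shields with $D\le Cd^{1+\eta}$. For $n\ge C'd^{1/2+\eta}$ the risk is at most $\varepsilon^2/4$, and Markov's inequality applies. The lower bound is Proposition~\ref{p:star}.

For (b), there is an $r$ such that arbitrarily many neighbours of some vertex are $r$-linked. Fix $d$ and an integer $k$, and take $d+k\binom d2$ such neighbours. Call $d$ of them $1,\dots,d$, and use the others as midpoints of paths. By monotonicity, $\cC$ contains a graph of the following form. A vertex $j=0$ is adjacent exactly to $1,\dots,d$, and each pair $1\le a<b\le d$ is joined by $k$ paths. All these paths have disjoint interiors, each with between $1$ and $2r$ vertices.

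We embed in this graph any $\Lambda=I-E$ from Lemma~\ref{l:dense}. The positive vector $v=(13\tau I-|E|)^{-1}\mathbf 1$ satisfies $|E|v\le13\tau v$. Consider a path from $a$ to $b$ with interior variables $z\in\R^\ell$. Let $Q$ be $I$ minus $\rho/4$ times the adjacency matrix of the interior, and let $g=Q^{-1}$. Then $g_{1\ell}\ge c:=(\rho/4)^{2r}$. Choose $\alpha,\beta$ with
\[
\alpha^2=\frac{|E_{ab}|v_b}{g_{1\ell}v_a},\qquad\beta^2=\frac{|E_{ab}|v_a}{g_{1\ell}v_b},\qquad\alpha\beta g_{1\ell}=E_{ab}.
\]
With an independent uniform sign $s$ for each path, assign to the path the quadratic form
\[
z^\top Qz-\frac{2s}{\sqrt k}(\alpha x_az_1+\beta x_bz_\ell)+\frac1k\big(\alpha^2g_{11}x_a^2+\beta^2g_{\ell\ell}x_b^2\big).
\]
Its minimum over $z$ is $-2E_{ab}x_ax_b/k$. Define $\Omega^*$ by adding all these forms to $\sum_{a=0}^d\Lambda_{aa}x_a^2+2\sum_{a=1}^d\Lambda_{0a}x_0x_a$. This matrix is supported on the graph. Its Schur complement on $\{0,\dots,d\}$ is $\Lambda$, it is positive definite, and $\omega=\Lambda_{00}$.

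We check walk-summability. The diagonal of $\Omega^*$ is at least $1-12\tau$. The absolute values of its off-diagonal entries split into four matrices. The edges at $0$ give norm at most $12\tau$, and the interiors of the paths give norm at most $\rho/2$. The first edges of the paths form disjoint stars. The squared weights at a centre $a$ sum to at most $(|E|v)_a/(cv_a)\le13\tau/c$. The same holds for the last edges. Hence
\[
\|\,|R|\,\|\le\frac{12\tau+\rho/2+2\sqrt{13\tau/c}}{1-12\tau}\le\rho ,
\]
provided that $\tau$ is small enough in terms of $\rho$ and $r$.

It remains to see that the paths reveal nothing. Condition on $\Lambda$ and on the columns $X_0,\dots,X_d$. The observations on different paths are then independent. After whitening by $Q^{1/2}$, those on one path are Gaussian with identity covariance and mean $s\mu/\sqrt k$, where $\|\mu\|$ is bounded uniformly in $k$. Averaged over $s$, their $\chi^2$ divergence from the centered law is $\cosh(\|\mu\|^2/k)-1=O(k^{-2})$. There are $k\binom d2$ paths, so the total divergence tends to zero as $k\to\infty$, with $n$ and $d$ fixed.

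By dominated convergence, under either prior the data are within $o(1)$ in TV of a sample with precision $\Lambda$, accompanied by independent noise of a fixed law. Take $d$ large, then $k$ large, and apply Lemma~\ref{l:dense}. Any $\varepsilon$ with $(1+\varepsilon)\lambda_0<(1-\varepsilon)\lambda_1$ proves the claim.
\end{proof}

The graphs in this proof have fewer than $2p$ edges, since deleting the vertices of degree two inside the paths leaves a star. The neighbours of $j$ in them have degrees much larger than $d$. Theorem~\ref{t:2}(b) thus concerns the degree of the vertex of interest, and not the maximal degree of the graph. Since $\cW_{1-1/M}\subset\cS_M$, it also applies under bounded eigenvalues. Together with Propositions~\ref{p:minor} and~\ref{p:star}, this gives the last row of Table~\ref{tab}.

\section{Conclusion}

When the graph is known, the information ignored by the residual variance can reduce the sample size at a vertex of degree $d$ from $d$ to about $\sqrt d$, without any knowledge of the regression coefficients. For arbitrary and for walk-summable precision matrices, we have characterized the monotone classes on which this happens. On all other monotone classes with unbounded degrees, the exponent of the residual variance cannot be improved. The estimators only involve small least squares problems. Taking medians over $O(\log p)$ batches gives the same accuracy for the whole diagonal at once, with $d$ the maximal degree.

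Two questions remain open. Under bounded eigenvalues alone, we have classified the minor-closed classes but not all monotone ones, and we do not know whether intermediate exponents occur there. It would also be useful to know the sample size for each individual graph in the range between $\sqrt d$ and $d$.

\end{document}
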